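# Algorithmic Hiring and Demographic Parity: Proportional Shortlists Work Against the Smaller Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Screening algorithms are often required to satisfy demographic parity, so that the shortlist mirrors the applicant pool. In large-market models with equally qualified groups, this requirement changes nothing. We show that on a finite shortlist it lowers the minority's share of hires, even when neither the algorithm nor the hiring manager is biased. In the two-stage Gaussian model of Parasurama and Ipeirotis (2025), the loss is strictly positive for every correlation strictly between zero and one, and for all pool sizes, shortlist lengths and headcounts at which both stages reject someone. The result extends beyond Gaussian scores. With several groups and exact quotas, hiring rates are ordered by group size. We also find the exact worst case. If the headcount is fixed and the minority is entitled to $x$ seats, it keeps at least a fraction $1-e^{-x}x^{\lfloor x\rfloor}/\lfloor x\rfloor!$ of its proportional share of hires, and this bound cannot be improved. Two simple changes to the constraint remove the loss.

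## 1 Introduction

Many diversity policies in hiring act on the shortlist and leave the final decision to a manager. One of the most common is *demographic parity*: a group that supplies a fifth of the applicants should supply a fifth of the shortlist. LinkedIn's fairness-aware ranking, for example, aims to keep each group within rounding of a proportional target (Geyik et al., 2019).

Parasurama and Ipeirotis (2025) study the stronger *equal selection* constraint, which gives women and men the same number of seats. They find that an unbiased manager undoes part of its effect, and undoes more when the manager and the algorithm agree more closely. In their theoretical model, demographic parity would have no effect at all. Women and men have the same score distribution, so parity gives them the same screening threshold.

An actual posting, however, has a fixed number of interview slots. The best ten applicants rarely mirror the pool, so the constraint binds. It sometimes replaces women with men and sometimes men with women, and the expected numbers of replacements are equal. We ask whether these replacements also cancel among the hires.

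They do not. Suppose that two women and four men apply, in random order of merit. One woman and two men are shortlisted, and a manager who agrees with the algorithm hires the best two. Without the constraint, women would receive $1/3$ of the offers. The constraint changes the hires only when both top applicants are women, which has probability $1/15$. Their share falls to $3/10$.

**Our Contributions.** We show that the sign in this example is general.

1. Demographic parity never helps the smaller group, and under a mild condition strictly hurts it. With a fixed headcount or a fixed hiring bar, this holds for all pool and shortlist sizes and conditional on any realized list of screening scores.
2. With any number of groups and exact quotas, an applicant's chance of being hired increases with the size of her group.
3. We determine the largest possible loss. For a group entitled to one seat, it is a fraction $1/e$ of the group's hires.

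Section 2 reviews earlier work. Section 3 gives the model, the results and two remedies. Section 4 concludes, and the Appendix contains the proofs.

## 2 Related Work

This paper belongs to the literature on fairness in pipelines. Bower et al. (2017) and Dwork and Ilvento (2019) show that fairness guarantees need not survive composition. Emelianov et al. (2019) bound the cost of imposing fairness at every stage when budgets hold in expectation. Emelianov et al. (2020) study demographic parity when groups are measured with different noise.

The closest work is Parasurama and Ipeirotis (2025), whose model we use. Demographic parity lowers diversity in their simulations, which they attribute to women's higher shortlisting rate in their data. Their later paper studies the effect of agreement on the quality of those selected (Parasurama and Ipeirotis, 2026). We add a failure of composition that has a definite sign and needs no difference between the groups other than size.

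A second literature shows that affirmative action can harm its intended beneficiaries. Known mechanisms include noisier evaluation during sequential search (Fershtman and Pavan, 2021), unequally informative scores (Farajollahzadeh et al., 2025), a second correlated attribute (Smirnov et al., 2021), and rejection chains in matching markets (Kojima, 2012). None is present here. One of our remedies, a floor without a cap, parallels the minority reserves of Hafalir et al. (2013). Echenique et al. (2026) derive a reserve-and-quota rule for one-stage selection. When its target is the applicant pool and the quotas are whole numbers, their rule produces the shortlist that we study.

Finally, effects of group size are familiar in probability. Pooling capacity reduces overflow (Smith and Whitt, 1981), and variability can favor small groups in rankings of group averages (Evans et al., 2019). For a manager with a fixed bar, our result is a pooling effect and follows from the classical convex ordering of sample means. That argument does not apply when candidates compete for openings, because the quota then changes each candidate's rivals as well. Handling this competition is our main technical contribution. At integer $x$, our worst-case constant is the one in the correlation gap for uniform matroids (Yan, 2011).

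## 3 Theoretical Framework and Implications

### 3.1 Model Setup

There are $n$ applicants, of whom $n_f\ge1$ are women and $n_m>n_f$ are men. Write $p_a=n_f/n$. Each applicant has a screening score $Q^S$, and the scores are distinct. Given the scores, the women are a uniformly random subset of the applicants. This holds, for example, if all scores are independent draws from one continuous distribution.

**Algorithmic Screening.** The shortlist has $k$ seats, where $2\le k<n$. Women are entitled to $x=kp_a$ of them. Under demographic parity, the algorithm takes the best $A$ women and the best $k-A$ men.

If $x$ is an integer, then $A=x$. Otherwise an independent lottery rounds $x$ up or down so that $E[A]=x$, as in Grimmett (2004). Women and men are therefore shortlisted at exactly the same rate, $\sigma=k/n$.

**Human Evaluation.** Given all scores, all genders and the shortlist, the manager hires shortlisted candidate $i$ with probability $w_i(\mathbf s)$. Here $\mathbf s$ is the vector of shortlisted screening scores. The manager need not see these scores, since $w$ only describes how decisions vary with them. We assume three properties throughout.

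- **(M0) No bias.** Permuting the scores permutes the hiring probabilities.
- **(M1) Competition.** $w_i$ is nonincreasing in $s_j$ for $j\ne i$.
- **(M2) Monotone demand.** $\sum_iw_i$ is nondecreasing in every score.

The manager is *strict* if the decrease in (M1) is strict. The manager has a *fixed headcount* if exactly $h\ge1$ candidates are always hired. The manager has a *fixed bar* if $w_i(\mathbf s)=g(s_i)$ for a nondecreasing function $g$.

**Quality Scores Model.** In the Gaussian model of Parasurama and Ipeirotis (2025), the manager's score is
$$Q^H=\theta Q^S+\sqrt{1-\theta^2}\,\varepsilon,$$
where $Q^S$ and $\varepsilon$ are independent standard normal variables. Their theory hires everyone with $Q^H>\tau^H$, which is a fixed bar. Their simulations hire the top-scoring candidates, which is a fixed headcount.

Both rules satisfy (M0)–(M2) for $\theta\in[0,1]$, as does hiring up to $h$ of the best candidates above a bar. The same is true whenever $Q^H$ is a function of $Q^S$ and independent noise that is nondecreasing in $Q^S$, with ties broken at random.

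For $0<\theta<1$, the Gaussian fixed bar has a strictly increasing $g$. The Gaussian rule with headcount $h<k$ is strict, because raising $s_j$ lets $j$ displace $i$ from the last opening with positive probability.

**Outcome.** Let $W$ be the number of women hired and $H$ the total, with $E[H]>0$. The female share of hires is $p_h=E[W]/E[H]$. Without a constraint, the top $k$ applicants are shortlisted, gender plays no role, and $p_h=p_a$.

### 3.2 Theoretical results

#### 3.2.1 Effects on hire diversity

> **Proposition 1.** Under demographic parity, $p_h\le p_a$ in each of the following cases:
>
> (a) the manager has a fixed headcount;
>
> (b) $x$ is an integer;
>
> (c) the manager has a fixed bar.
>
> The inequality is strict in (a) and (b) if the manager is strict, and in (c) if $g$ is strictly increasing.

**Corollary.** *In the Gaussian model with $0<\theta<1$, demographic parity gives $p_h<p_a$ for every headcount $h<k$ and for every finite bar $\tau^H$.*

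The proof is in Appendix A.2. For intuition, note that women are spread more thinly through the ranking than men. When the top $k$ contains too many women, the constraint must reach far up the list to remove the excess. When it contains too few, the constraint must reach far down to find more. The corresponding men are closer to the cutoff. Women therefore tend to lose strong candidates and gain weak ones.

The proof turns this into an exact formula. Let $X$ be the number of women among the top $k$ applicants, and let $\kappa=E(X-x)^+$. This is the expected number of replacements in each direction. With a fixed headcount,
$$p_a-p_h=\frac{\kappa}{h}\,\bigl[\bar\Delta(n_m)-\bar\Delta(n_f)\bigr].\tag{1}$$
Here $\bar\Delta(N)$ is a weighted average of the disadvantage, at the hiring stage, of the candidates who pass over a group of size $N$ once its seats are full. The main step shows that $\bar\Delta$ increases with $N$.

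The loss is not monotone in agreement. If $h\le x$, then $p_h=p_a$ at $\theta=0$, where the manager chooses at random. The same holds at $\theta=1$, because the best $h$ applicants are always shortlisted. The loss is positive at every correlation in between.

Next consider $G$ groups, with labels again assigned uniformly at random given the scores. A group's *hiring rate* $\rho_j$ is its expected number of hires divided by its size.

> **Proposition 2.** Suppose that the groups have sizes $n_1\le\dots\le n_G$, that each $\sigma n_j$ is an integer, and that the best $\sigma n_j$ members of group $j$ are shortlisted. Then
> $$\rho_1\le\rho_2\le\dots\le\rho_G .$$
> If the manager is strict, groups of different sizes have different hiring rates.

The proof is in Appendix A.3. It follows that, for every $j$, the $j$ smallest groups together receive at most their applicant share of the hires. The expected hiring shares thus majorize the applicant shares, and are weakly less diverse by entropy and by every other Schur-concave index.

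#### 3.2.2 Size of the effect

> **Proposition 3.** With a fixed headcount, demographic parity gives
> $$\frac{p_h}{p_a}\ \ge\ \frac{E\min(X,x)}{x}\ \ge\ \gamma(x):=1-\frac{e^{-x}x^{\lfloor x\rfloor}}{\lfloor x\rfloor!}.$$
> For every rational $x>0$, the infimum of $p_h/p_a$ over Gaussian instances with $kp_a=x$ equals $\gamma(x)$. The infimum over all instances with $kp_a=x$ and any prescribed headcount, including a single hire, is also $\gamma(x)$.

**Table 1: Fraction of its proportional hires that the minority keeps in the worst case**

| Seats $x$ | 1/2 | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|---|
| $\gamma(x)$ | 0.393 | 0.632 | 0.729 | 0.776 | 0.805 | 0.875 |

The proof is in Appendix A.4. The worst case depends on the minority's number of seats, so a long shortlist does not protect a small group.

Large losses also occur at ordinary sizes. Take a large pool that is 10% female, with $k=10$, $h=5$ and $\theta=1$. Then $p_h=(1-0.9^5)/5\approx0.082$, so women lose 18% of their hires.

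The first bound also gives
$$p_a-p_h\le\kappa/k\le\tfrac12\sqrt{p_a(1-p_a)/k}.$$
This explains why a model with a continuum of applicants shows no effect.

### 3.3 Implications for Algorithm Design

> **Proposition 4.**
>
> (a) *A floor without a cap.* Keep the top $k$ applicants when $X\ge A$, and otherwise use the parity shortlist. With a fixed headcount, $p_h\ge p_a$.
>
> (b) *Equal blocks.* Suppose that $x$ is an integer, and write $\sigma=u/v$ in lowest terms. Split each gender uniformly at random into blocks of $v$ applicants, and shortlist the best $u$ in each block. The shortlist has exactly $x$ women, and $p_h=p_a$.

The proof is in Appendix A.5. For integer $x$ and a strict manager, a designer can have any two of the following properties, but not all three:

1. Every shortlist is exactly proportional.
2. Within each gender, higher scores are shortlisted first.
3. Women and men are hired at equal rates.

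The first two force the parity shortlist, and Proposition 1 then excludes the third. Unconstrained screening has the last two properties. Equal blocks have the first and the third.

## 4 Discussion and Conclusion

A proportional shortlist can create a hiring disparity in a process that had none. This also matters for audits. An auditor would see identical applicant distributions, equal shortlisting rates, and a lower interview success rate for the minority. It would be natural to blame the manager, although the disparity comes from the constraint.

### Limitations and Future Directions

We assume identically distributed scores in order to isolate the effect of size. If the screener is biased against the minority, the gain from correcting that bias may exceed the loss found here. Table 1 reports worst cases, and the loss can be much smaller for a group with many seats. We do not estimate it from hiring data, and we do not study the quality of hires.

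Our results leave two cases with fractional quotas open. One is a manager who has neither a fixed headcount nor a fixed bar. The other is a pool with more than two groups.

# Appendix

## A Proofs

### A.1 Setup, Definitions, and Key Identities

**Setup.** We condition on the screening scores and identify applicants with their ranks, with rank 1 the best. Averaging over the scores gives the stated results. Put $k'=n-k$. For functions on the grid $\{1,\dots,k\}\times\{1,\dots,k'\}$, write
$$\langle F,\phi\rangle=\sum_{r,\ell}F(r,\ell)\phi(r,\ell).$$

**Definitions.**

1. For $m,j\ge1$, let $C(m,j)=\binom{m-1}{j-1}$. Set $C(0,0)=1$, and set $C(m,j)=0$ if exactly one argument is zero.

2. For integers $a,d\ge0$, let
$$\beta(r,\ell)=\frac{(r+\ell-1)!}{(r-1)!\,(\ell-1)!},\qquad T_{a,d}(r,\ell)=\beta(r,\ell)\,C(k-r,a)\,C(k'-\ell,d).$$

3. Define
$$U_{a,d}=(\ell+1)T_{a+1,d}-(r-1)T_{a,d},\qquad V_{a,d}=(\ell-1)T_{a,d}-(r+1)T_{a,d+1}.$$

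4. The *parameters* $(a,d,\lambda)$ of a group size $N\in\{1,\dots,n-1\}$ are
$$a=\lfloor\sigma N\rfloor,\qquad d=k'-N+a,\qquad\lambda=\sigma N-a.$$
If the group receives $a$ seats, then $d$ nonmembers are rejected. We have
$$\sigma N=a+\lambda,\qquad(1-\sigma)(n-N)=d+\lambda,\tag{A1}$$
so $0\le a\le k-1$ and $0\le d\le k'-1$. Let
$$S_N=(1-\lambda)T_{a,d}+\lambda T_{a+1,d+1}.$$
This function is nonnegative, and it is positive at $(k-a,k'-d)$.

**Key Identities.**

1. For all $m,j\ge0$,
$$jC(m,j+1)=(m-j)C(m,j),\qquad C(m+1,j+1)=C(m,j+1)+C(m,j).\tag{A2}$$

2. Vandermonde's identity gives $\beta(r,\ell)=r\binom{r+\ell-1}{r}=\sum_{j\ge1}j\binom rj\binom\ell j$. Multiplying the series $z^j/(1-z)^{j+1}$ and $z^a/(1-z)^a$ gives $\sum_r\binom rjC(k-r,a)=\binom k{a+j}$. Hence
$$\langle T_{a,d},1\rangle=\sum_{j\ge1}j\binom k{a+j}\binom{k'}{d+j}.\tag{A3}$$

3. For every function $\phi$ on the grid,
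$$\langle U_{a,d},\phi\rangle=\sum_{r\ge2,\ \ell}(r-1)\,\beta\,C(k-r+1,a+1)\,C(k'-\ell,d)\,\bigl[\phi(r-1,\ell)-\phi(r,\ell)\bigr],\tag{A4}$$
$$\langle V_{a,d},\phi\rangle=\sum_{r,\ \ell\ge2}(\ell-1)\,\beta\,C(k-r,a)\,C(k'-\ell+1,d+1)\,\bigl[\phi(r,\ell)-\phi(r,\ell-1)\bigr].\tag{A5}$$
To prove (A4), fix $\ell$ and let $y_r$ be the coefficient of the bracket, for $1\le r\le k+1$. Then $y_1=y_{k+1}=0$. The relation $r\beta(r+1,\ell)=(r+\ell)\beta(r,\ell)$ and (A2) give
$$y_{r+1}=(r+\ell)T_{a+1,d},\qquad y_r=(r-1)(T_{a+1,d}+T_{a,d}).$$
Thus $U_{a,d}=y_{r+1}-y_r$, and summation by parts gives (A4). Exchanging the coordinates and changing the sign gives (A5).

### A.2 Proof of Proposition 1

Steps 1–5 prove (a) and (b). Step 6 proves (c).

**1. The deficit function.** For a nonempty subset $J$ of a shortlist $L$, define the *deficit* of $J$ as
$$\frac1k\sum_{i\in L}w_i-\frac1{|J|}\sum_{i\in J}w_i\;=\;\frac1{|J|}\sum_{i\in L\setminus J}w_i-\Bigl(\frac1{|J|}-\frac1k\Bigr)\sum_{i\in L}w_i .$$
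By (M1) and (M2), two moves weakly increase the deficit:

- raising a score outside $J$, as the left side shows;
- lowering a score in $J$, as the right side shows.

Both increases are strict if the manager is strict and $J\ne L$.

For $(r,\ell)$ in the grid, let $J$ be a uniform $r$-subset of $\{k-r+2,\dots,k+\ell\}$. Let $\Delta(r,\ell)$ be its expected deficit in the shortlist $\{1,\dots,k-r\}\cup J$. We claim that
$$\Delta\text{ is nondecreasing in }\ell\text{ and nonincreasing in }r.\tag{A6}$$

To pass from $\ell$ to $\ell+1$, with probability $r/(r+\ell)$ move a uniformly chosen member of $J$ down to rank $k+\ell+1$. The result is a uniform $r$-subset of the longer interval, and the deficit has not decreased.

To pass from $r\ge2$ to $r-1$, proceed in three stages.

- Remove a uniformly chosen member from $J$ but keep that candidate on the shortlist. The remaining set $J'$ has the same expected deficit as $J$.
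- Move the removed candidate up to the vacant rank $k-r+1$.
- If $J'$ contains rank $k-r+2$, move that member down to a uniformly chosen vacant rank in $\{k-r+3,\dots,k+\ell\}$. There are $\ell$ such ranks.

By symmetry, the final set is a uniform $(r-1)$-subset of this last interval. Neither move decreases its deficit, which proves (A6).

For a strict manager, $\Delta$ is strictly decreasing in $r$, and strictly increasing in $\ell$ when $r<k$. For every manager, $\Delta(k,\ell)=0$, so $\Delta\ge0$. With a fixed headcount, $\Delta\le h/k$.

**2. A group that overflows its seats.** Consider a uniformly random group of size $N$ with any feasible number $a$ of seats, and put $d=k'-N+a$. In this step, $X$ and $W$ count its members in the top $k$ and among the hires. We show that
$$E\Bigl[\Bigl(W-\frac akH\Bigr)\mathbf 1\{X>a\}\Bigr]=\binom nN^{-1}\langle T_{a,d},\Delta\rangle.\tag{A7}$$

If $a=0$, then $W=0$. Also $T_{0,d}$ is supported on $r=k$, where $\Delta=0$, so both sides vanish. Assume now that $a\ge1$.

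On the event $X>a$, write the rank of the best rejected member as $k-r+1$. Write the rank of the best rejected nonmember as $k+\ell+1$, taking $\ell=k'$ if there is none. Then $1\le r\le k-a$. Moreover $\ell\ge1$, because a best rejected nonmember is preceded by $k-a$ nonmembers and at least $a+1$ members.

A given pair $(r,\ell)$ occurs exactly when:

- ranks $1,\dots,k-r$ contain $a$ members;
- rank $k-r+1$ is a member;
- ranks $k-r+2,\dots,k+\ell$ contain $r$ nonmembers, forming a set $J$;
- the last $k'-\ell$ ranks contain $d$ nonmembers, and the first of these ranks, if there is one, is a nonmember.

The number of such labelings is
$$\binom{k-r}{a}\binom{r+\ell-1}{r}C(k'-\ell,d).\tag{A8}$$

Given $(r,\ell)$, the shortlist is $\{1,\dots,k-r\}\cup J$, with $J$ distributed as in Step 1. Independently of $J$, the shortlisted members form a uniform $a$-subset of $\{1,\dots,k-r\}$.

Let $\eta$ and $\eta_J$ be the average hiring probabilities on the shortlist and on $J$. By (M0), the conditional expectation of $W-aH/k$ given $(r,\ell,J)$ is
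$$\frac a{k-r}(k\eta-r\eta_J)-a\eta=\frac{ar}{k-r}(\eta-\eta_J).$$
Multiplying (A8) by $ar/(k-r)$ gives $T_{a,d}(r,\ell)$, which proves (A7).

Finally, $P(X=a+j)=\binom k{a+j}\binom{k'}{d+j}/\binom nN$. Thus (A3) gives
$$\langle T_{a,d},1\rangle=\binom nN E(X-a)^+.\tag{A9}$$

**3. An exact formula.** Define
$$\bar\Delta(N)=\frac{\langle S_N,\Delta\rangle}{\langle S_N,1\rangle}.$$
From now on, $X$ and $W$ again refer to women.

Averaging (A7) and (A9) over the seat lottery replaces $T_{a,d}$ by $S_N$. This is valid for men as well, since $k-A$ is the unbiased rounding of $\sigma n_m$. The map $y\mapsto(X-y)^+$ is affine between consecutive integers, so $E(X-A)^+=\kappa$. Since $E[X]=E[A]$, also $E(A-X)^+=\kappa$. Therefore
$$E\Bigl[\Bigl(W-\frac AkH\Bigr)\mathbf 1\{X>A\}\Bigr]=\kappa\bar\Delta(n_f),\qquad E\Bigl[\Bigl(W-\frac AkH\Bigr)\mathbf 1\{X<A\}\Bigr]=-\kappa\bar\Delta(n_m).\tag{A10}$$
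The second equation applies Step 2 to men and uses $(H-W)-(k-A)H/k=-(W-AH/k)$.

When $X=A$, the women on the shortlist form a uniform $A$-subset of the top $k$, so this event contributes zero. In cases (a) and (b), either $H$ or $A$ is constant, so $E[AH/k]=p_aE[H]$. Hence
$$E[W]-p_aE[H]=\kappa\bigl[\bar\Delta(n_f)-\bar\Delta(n_m)\bigr].\tag{A11}$$
This proves (1). Note that $\kappa>0$, because $\langle S_{n_f},1\rangle>0$.

**4. Adding one member to the group.** Let $1\le N\le n-2$ have parameters $(a,d,\lambda)$. Put $b=k-a$ and $c=k'-d$, so that $a+c=N$ and $b+d=n-N$. There are two cases.

*Case I: $\lambda+\sigma\ge1$.* Then $N+1$ has parameters $(a+1,d,\mu)$, where $\mu=\lambda+\sigma-1$. We claim that
$$(a+1)S_{N+1}-(b-1)S_N=(1-\lambda)U_{a,d}+\mu V_{a+1,d}.\tag{A12}$$

Write $T=T_{a+1,d}$. By (A2),
$$(a+1)T_{a+2,d+1}=(b-1-r)T_{a+1,d+1},\qquad(b-r)T_{a,d}=aT,\qquad dT_{a+1,d+1}=(c-\ell)T.$$
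Using the first relation, the left side of (A12) minus the right side is
$$-(1-\lambda)(b-r)T_{a,d}+\bigl[\mu b-\lambda(b-1)\bigr]T_{a+1,d+1}+\bigl[(a+1)(1-\mu)-(1-\lambda)(\ell+1)-\mu(\ell-1)\bigr]T.$$
By (A1), $\mu b-\lambda(b-1)=\lambda-(1-\sigma)b=-\sigma d$. The other two relations then reduce the expression to $T$ times
$$-(1-\lambda)a-\sigma(c-\ell)+(a+1)(1-\mu)-(1-\lambda)(\ell+1)-\mu(\ell-1).$$
The coefficient of $\ell$ is $\sigma-1+\lambda-\mu=0$. The constant term is $a+1+\mu-\sigma(N+1)=0$. This proves (A12).

*Case II: $\lambda+\sigma<1$.* Then $N+1$ has parameters $(a,d-1,\mu)$, where $\mu=\lambda+\sigma$. In particular, $d\ge1$. We claim that
$$cS_{N+1}-dS_N=\lambda U_{a,d}+(1-\mu)V_{a,d-1}.\tag{A13}$$

Now write $T=T_{a,d}$. By (A2),
$$dT_{a+1,d+1}=(c-\ell)T_{a+1,d},\qquad(c+1-\ell)T_{a,d-1}=(d-1)T,\qquad aT_{a+1,d}=(b-r)T.$$
Using the first relation, the left side of (A13) minus the right side is
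$$(1-\mu)(c+1-\ell)T_{a,d-1}+(\sigma c-\lambda)T_{a+1,d}+\bigl[\lambda(r-1)+(1-\mu)(r+1)-d(1-\lambda)\bigr]T.$$
By (A1), $\sigma c-\lambda=(1-\sigma)a$. The expression therefore equals $T$ times
$$(1-\mu)(d+r)+(1-\sigma)(b-r)+\lambda(r-1)-d(1-\lambda).$$
The coefficient of $r$ is $\lambda+\sigma-\mu=0$. The constant term is $(1-\sigma)(b+d)-d-\lambda=0$. This proves (A13).

**5. Monotonicity in group size.** Both identities have the form
$$\alpha S_{N+1}-\alpha'S_N=Z,$$
where $\alpha>0$ and $Z$ is a nonnegative combination of a function $U$ and a function $V$.

By (A4) and (A5), $\langle Z,1\rangle=0$, so $\alpha'\langle S_N,1\rangle=\alpha\langle S_{N+1},1\rangle>0$. By (A4)–(A6), $\langle Z,\Delta\rangle$ is a sum of nonnegative terms. Thus
$$\bar\Delta(N+1)-\bar\Delta(N)=\frac{\langle Z,\Delta\rangle}{\alpha\langle S_{N+1},1\rangle}\ge0.$$

For a strict manager, at least one term is positive:

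- In Case I, take $(r,\ell)=(2,c)$ in $\langle U_{a,d},\Delta\rangle$. Here $1-\lambda>0$, and $C(k-1,a+1)C(d,d)>0$ because $a+1\le k-1$.
- In Case II with $a=0$, take the same term. Here $\lambda=\sigma N>0$ and $k\ge2$.
- In Case II with $a\ge1$, take $(r,\ell)=(b,2)$ in $\langle V_{a,d-1},\Delta\rangle$. Here $1-\mu>0$ and $b<k$. Also $C(a,a)C(k'-1,d)>0$, because $1\le d\le k'-1$.

Since $n_f<n_m$, equation (A11) now proves (a) and (b), including strictness.

**6. A fixed bar.** Let $g_t$ be the hiring probability of rank $t$ if shortlisted, and set $g_{n+1}=0$. For a uniformly random group of size $N$, let $X_t^N$ count its members in the top $t$. With $a$ seats, $\min(X_t^N,a)$ of them are shortlisted. Averaging over the lottery and summing by parts gives the group's hiring rate:
$$\rho(N)=\sum_{t=1}^n(g_t-g_{t+1})\,E\min\bigl(X_t^N/N,\ \sigma\bigr).$$

Obtain a group of size $N$ by deleting a uniformly chosen member of a group of size $N+1$. Then
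$$E\bigl[X_t^N/N\mid X_t^{N+1}\bigr]=X_t^{N+1}/(N+1),$$
and Jensen's inequality gives $\rho(N)\le\rho(N+1)$.

Suppose that $g$ is strictly increasing and $\sigma N$ is not an integer. Take $t=\lceil\sigma N\rceil\le N$. The event $X_t^{N+1}=t$ has positive probability. On it, $X_t^N/N$ takes both values $(t-1)/N<\sigma<t/N$ with positive probability, so $\rho(N)<\rho(N+1)$.

It remains to find such an $N$ with $n_f\le N<n_m$. If $n_m\ge n_f+2$, then $\sigma n_f$ and $\sigma(n_f+1)$ are not both integers. If $n_m=n_f+1$, then $n_f$ and $n$ are coprime, so $kn_f/n$ is not an integer. This proves (c). ∎

### A.3 Proof of Proposition 2

Groups of equal size have equal hiring rates by symmetry. Take two groups of different sizes, and condition on the ranks held by every other group. The other groups' shortlisted candidates are then fixed. The two remaining labels are uniformly distributed over the remaining ranks.

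Restrict $w$ to the seats of the two groups. The restricted rule inherits (M0), (M1) and strictness. It also satisfies (M2): raising one of these scores weakly raises total expected hires and weakly lowers the expected hires of the other groups.

Proposition 1(b) therefore applies to the two groups. It shows that the smaller has a weakly lower conditional hiring rate, and a strictly lower one if the manager is strict. Averaging completes the proof. ∎

### A.4 Proof of Proposition 3

**1. The finite bound.** Since $0\le\Delta\le h/k$, equation (1) gives $p_a-p_h\le\kappa/k$. Hence
$$p_h/p_a\ge1-\kappa/x=E\min(X,x)/x.$$

**2. The Poisson bound.** The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). So $\kappa\le E(B-x)^+$, where $B\sim\mathrm{Binomial}(k,p_a)$.

On the nonnegative integers, a convex function lies on or above the line through its values at 0 and 1. Replacing a Bernoulli summand of $B$ by an independent Poisson variable with the same mean therefore cannot decrease $E(B-x)^+$. Replacing all of them gives, for $Y\sim\mathrm{Poisson}(x)$,
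$$\kappa\le E(Y-x)^+=xP(Y\ge\lfloor x\rfloor)-xP(Y>\lfloor x\rfloor)=x\bigl(1-\gamma(x)\bigr).$$

**3. Sharpness.** Fix a rational $x>0$ and a large $k$. Take a pool with $p_a=x/k$, and put $t=k-\lceil x\rceil$. Let $X_t$ count the women among the top $t$ applicants.

Men have at least $t$ seats. If $X_t\le A$, all of the top $t$ applicants are therefore shortlisted. Otherwise all $A$ shortlisted women lie among the top $t$ applicants. In both cases, the best $t$ shortlisted candidates include exactly $\min(X_t,A)$ women.

In the Gaussian model with $\theta=1$ and $h=t$, it follows that
$$\frac{p_h}{p_a}=\frac kt\cdot\frac{E\min(X_t,x)}{x}.$$
Let the pool size tend to infinity, and then let $k\to\infty$. Then $k/t\to1$ and $X_t$ converges in distribution to $Y$, so the ratio tends to $\gamma(x)$. By continuity in $\theta$, the infimum is the same over $0<\theta<1$.

For a prescribed headcount $h$, let the manager hire $h$ candidates uniformly at random from the best $t$ on the shortlist. This rule satisfies (M0)–(M2) and gives the same ratio. ∎

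### A.5 Proof of Proposition 4

**1. A floor without a cap.** When $X\ge A$, the top $k$ are shortlisted. Given $(X,A)$, women then receive $hX/k$ hires in expectation. When $X<A$, the shortlist is the parity shortlist, so the second equation in (A10) applies. Therefore
$$E[W]=\frac hkE\max(X,A)-\kappa\bar\Delta(n_m)=hp_a+\kappa\Bigl(\frac hk-\bar\Delta(n_m)\Bigr)\ge hp_a.$$

**2. Equal blocks.** Since $\sigma n_f$ and $\sigma n_m$ are integers, $v$ divides both group sizes. The rule shortlists $un_f/v=x$ women.

Condition on the partition into blocks, but not on their genders. This fixes the shortlist and all hiring probabilities. The female blocks form a uniformly random subset of the blocks, so each shortlisted candidate is a woman with probability $p_a$. Hence $E[W]=p_aE[H]$. ∎
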